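\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\F}{_{\mathrm F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}

\title{\Large\textbf{A Polylogarithmic Worst-Case Rate for the Safeguarded Nesterov Algorithm in Regularized Matrix Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression models with matrix covariates are often fitted by minimizing a convex loss plus a nuclear norm penalty. For this task Zhou and Li proposed a Nesterov algorithm with a safeguard: a step that raises the objective is discarded, while the momentum schedule keeps advancing. They stated that the error after $t$ iterations is of order $t^{-2}$, with a constant depending only on the Lipschitz constant $L$ and the initial distance to a minimizer. In this article we show that no polynomial rate of this kind holds. With gradient steps of size $1/L$ taken from the search point, the worst-case normalized error over all matrix sizes lies between $c(\log t)^{-C}$ and $4(\log t)^{-1/2}$, for absolute constants $c,C>0$. The upper bound covers every smooth convex loss and convex penalty. The lower bound holds already for nuclear norm penalized least squares, with orthonormal covariates and the zero starting value, on an instance that depends on $t$. The safeguard therefore makes the worst-case iteration count exponential in a power of the inverse tolerance, whereas the count is polynomial with no acceleration at all.
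\end{abstract}

\section{Introduction}

When each sampling unit is an image or a multichannel recording, the regression coefficient is a matrix, and it is natural to penalize its singular values. \citet{ZL} developed this approach for generalized linear models. Each iteration of their algorithm needs a singular value decomposition, so the iteration count governs the cost of a fit. Their Theorem 2 asserts that, for a convex problem with objective $h$ and any minimizer $B^*$,
\begin{equation}\label{claim}
h(B^{(t)})-h(B^*)\le \frac{4L\|B^{(0)}-B^*\|\F^2}{(t+1)^2}.
\end{equation}
The appeal of this bound is that it does not involve the size of the matrix.

The algorithm is the accelerated proximal gradient method of \citet{Nes} and \citet{BTa} with one change, made to accommodate non-convex penalties. If a candidate increases $h$, the current iterate is repeated. For the claim that \eqref{claim} survives, Zhou and Li refer to the monotone method of \citet{BTb}. That method, however, still uses a rejected candidate to form the next search point. In the algorithm of Zhou and Li a rejection erases the velocity and leaves the momentum coefficient close to one. We ask what the best guarantee of the form \eqref{claim} is for this algorithm.

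To see what can go wrong, regard the iterates as a particle with friction of order $1/t$, as in \citet{SBC}. Suppose that at time $R$ the particle has error $V^2$ and lies at distance $VR$ from a minimizer. Left alone, it would descend in about $R$ steps. If it is stopped repeatedly, it may still have error of order $V^2$ at a much later time $R'$. By then the friction is only $1/R'$. Once released, the particle can coast to a distance of order $VR'$, while its error falls by only a constant factor. This is the original situation with $R'$ in place of $R$. We realize this cycle with $R'$ of order $R^{6/5}$, so that $t$ iterations complete only $O(\log\log t)$ cycles. The main difficulty is to keep the objective decreasing at every step of the long outward flight.

We make three contributions. First, we prove a lower bound of order $(\log t)^{-C}$ for nuclear norm penalized least squares started at zero. This refutes \eqref{claim} and every weakening of it to a smaller power of $t$. Second, we prove that \eqref{claim} becomes true when $(t+1)^2$ is replaced by $\sqrt{\log t}$, so the lower bound is sharp up to the power of the logarithm. Third, we give a reduction that transfers trajectories on a flexible class of piecewise quadratic functions to penalized least squares.

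The closest literature concerns adaptive restart. \citet{OC} discard the velocity when the objective rises, but they also reset the momentum schedule. \citet{GB} keep the schedule running, as here, and obtain an estimate of order $t^{-2}$ whose constant involves the iterates at the restart times. \citet{LLS} study aggressive restart rules with large momentum. \citet{MPV} prove the classical bound for gradient restart in one dimension. On the negative side, \citet{HL} give a function on which heuristic restart performs poorly, and \citet{Bao} show that the gradient test may never be triggered. We know of no earlier result in which such a safeguard destroys every polynomial rate.

Section 2 specifies the algorithm, and Section 3 states the two bounds. Section 4 builds the slow example, and Section 5 concludes with a discussion. Technical proofs are collected in the Appendix.

\section{The Safeguarded Algorithm}

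We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|\F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The objective is $h=\ell+J$. The loss $\ell$ is convex with an $L$-Lipschitz gradient, the penalty $J$ is a finite convex function, and a minimizer is assumed to exist. The leading case is
\begin{equation}\label{mlasso}
h(B)=\frac12\sum_i\bigl(y_i-\ip{X_i}{B}\bigr)^2+\lambda\|B\|_*.
\end{equation}
Let $\alpha_1=1$, $\alpha_{t+1}=(1+\sqrt{1+4\alpha_t^2})/2$, and $\beta_t=(\alpha_{t-1}-1)/\alpha_t$ for $t\ge2$. The algorithm starts from $B^{(0)}=B^{(1)}$, so the first coefficient is immaterial and we set $\beta_1=0$. Step $t\ge1$ is
\begin{equation}\label{alg}
\begin{aligned}
S^{(t)}&=B^{(t)}+\beta_t(B^{(t)}-B^{(t-1)}),\\
\widetilde B^{(t)}&=\operatorname*{argmin}_B\Bigl\{\ip{\nabla\ell(S^{(t)})}{B}+\tfrac L2\|B-S^{(t)}\|\F^2+J(B)\Bigr\},\\
B^{(t+1)}&=\begin{cases}\widetilde B^{(t)}&\text{if }h(\widetilde B^{(t)})\le h(B^{(t)})\quad\text{(accepted)},\\
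B^{(t)}&\text{otherwise}\quad\text{(rejected)}.\end{cases}
\end{aligned}
\end{equation}

This is Algorithm 1 of \citet{ZL} under two conventions. The step size is fixed at $1/L$, as they prescribe when $L$ is known. The candidate minimizes their surrogate function at the search point $S^{(t)}$. Their listing and its description subtract the gradient from $B^{(t)}$ instead of $S^{(t)}$. We take this to be a misprint, since it does not minimize the surrogate, and our theorems concern \eqref{alg}.

The literal reading also violates \eqref{claim}, for an elementary reason. Take $J=0$, $\ell(x',x)=(x'^2+qx^2)/2$ with $q<1$, and the start $(0,1)$. Each step then multiplies $x$ by a factor in $[1-q,1]$. With $q=1/(2t)$, the error at time $t$ is at least $1/(16t)$.

\section{Worst-Case Convergence Rate}

Our main result is the following lower bound.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. For every $t\ge3$ there is a problem \eqref{mlasso}, with square covariate matrices $X_i$ that are orthonormal (so $L=1$), with $\lambda>0$, and with a minimizer $B^*\ne0$, on which algorithm \eqref{alg} started at $B^{(0)}=0$ satisfies
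\[
h(B^{(t)})-h(B^*)\ge\frac{c\,L\|B^{(0)}-B^*\|\F^2}{(\log t)^{C}}.
\]
\end{theorem}

A logarithmic guarantee does hold, under the general assumptions of Section 2.

\begin{theorem}\label{upper}
Let $\ell$ be convex with an $L$-Lipschitz gradient, let $J$ be convex, and let $B^*$ minimize $h$. For every starting value and every $t\ge2$, algorithm \eqref{alg} satisfies
\[
h(B^{(t)})-h(B^*)\le\frac{4L\|B^{(0)}-B^*\|\F^2}{\sqrt{\log t}}.
\]
\end{theorem}

Three remarks are in order. The first concerns complexity. For small $\epsilon$, the worst-case number of iterations needed to reach error $\epsilon L\|B^{(0)}-B^*\|\F^2$ is $\exp(\epsilon^{-\Theta(1)})$. It is $O(\epsilon^{-1/2})$ without the safeguard and $O(\epsilon^{-1})$ without momentum \citep{BTa}.

The second remark concerns the model. Our covariates and iterates are diagonal, so Theorem \ref{lower} applies equally to the ordinary lasso. The design has orthonormal rows and fewer observations than parameters.

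The third remark concerns scope. As is usual for dimension-free lower bounds, the instance depends on $t$. We give no bound on its size, and our constants are very poor. The theorem limits what can be guaranteed. It does not describe the eventual rate on a fixed data set or the behavior on typical data.

\section{A Slow Example}

\subsection*{Reduction to sums of ramps}

Fix $\sigma=1/2000$. For a vector $a\ne0$ and a number $d\ge0$, define the \emph{ramp}
\[
\psi(u;a,d)=\max_{0\le\theta\le1}\Bigl\{\theta\bigl(\ip au-|a|d\bigr)-\frac{\theta^2|a|^2}{2\sigma}\Bigr\}.
\]
It is a nondecreasing 1-Lipschitz function of its \emph{argument} $\ip au-|a|d$, and its gradient is $\theta a$ for the maximizing $\theta$. The ramp is \emph{off} ($\theta=0$) when its argument is at most zero, and \emph{on} otherwise. It is \emph{full} ($\theta=1$) when its argument is at least $|a|^2/\sigma$. We call
\[
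f(u)=\sum_k\psi(u;a_k,d_k)+\frac12\sum_lq_lu_l^2
\]
\emph{admissible} if the sums are finite, $q_l\ge0$, and $\sigma\sum_ka_ka_k\trans/|a_k|^2+\diag(q)\preceq I/4$. Put
\[
D(f)^2=\sum_kd_k^2,\qquad \Phi=f-\tfrac12|\nabla f|^2.
\]
Since $f\ge0$ and $\nabla f$ is $\frac14$-Lipschitz, we have $|\nabla f|^2\le f/2$ and hence $\Phi\ge3f/4$.

The \emph{reduced iteration} starts from $u_0=u_1$ and sets
\begin{equation}\label{red}
v_t=u_t-u_{t-1},\qquad s_t=u_t+\beta_tv_t,\qquad
u_{t+1}=\begin{cases}s_t-\nabla f(s_t)&\text{if step $t$ is accepted},\\u_t&\text{otherwise}.\end{cases}
\end{equation}
The first step and every step following a rejection are accepted. Any other step is accepted if and only if $\Phi(s_t)\le\Phi(s_{t-1})$. Equality in this test is called a \emph{tie}.

\begin{lemma}\label{sim}
Let $f$ be admissible, let $u_1\neq0$, and suppose that \eqref{red} has no tie in steps $1,\dots,T$. For all small $\lambda>0$ there is a problem \eqref{mlasso}, with orthonormal diagonal covariates and a minimizer satisfying $0<\|B^*\|\F\le C\{|u_1|+D(f)\}$ for an absolute constant $C$, such that the following holds. If algorithm \eqref{alg} starts at zero, then for each accepted step $t\le T$ of \eqref{red},
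\[
h(B^{(t+1)})-h(B^*)\to\Phi(s_t)\qquad\text{as }\lambda\to0.
\]
\end{lemma}

The proof rests on the known equivalence between Huber regression and a lasso problem; see \citet{SO}. It remains to find a slow reduced trajectory.

\begin{proposition}\label{slow}
There are absolute constants $c,C>0$ and $\varrho\in(0,1)$ such that for every $N\ge1$ there exist an admissible $f$, a start $u_1\ne0$ with $|u_1|+D(f)\le C$, and an accepted step $T\ge\exp\{(7/6)^N\}$, with no tie up to step $T$ and $\Phi(s_T)\ge c\varrho^N$.
\end{proposition}

Theorem \ref{lower} follows. Given $t\ge3$, take $N=\lceil\log\log t/\log(7/6)\rceil$, so that $T\ge t$, and apply Lemma \ref{sim} with $\lambda$ small. By monotonicity the error at time $t$ is at least $c\varrho^N/2$, while $\|B^*\|\F$ is bounded by an absolute constant.

\subsection*{The construction}

The function in Proposition \ref{slow} consists of $N$ modules, one for each cycle described in the Introduction. The core of a module is a fixed frictionless system. It converts height into a velocity that points away from the origin on the side where the motion began.

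\begin{lemma}\label{launcher}
Let $K=200$, $I_0=[0,1]$, $I_*=[0,5]$, and $I_l=[3+\frac{2l-2}{2K},3+\frac{2l-1}{2K}]$ for $1\le l\le K$. There are vectors $a_0,\dots,a_K,a_*,b^\circ\in\mathbb R^{K+4}$ such that the solution of
\[
Z''=-\sum_la_l1_{I_l},\qquad Z(0)=b^\circ,\qquad Z'(0)=0,
\]
and the functions $r_l(\tau)=\ip{a_l}{Z(\tau)}$, $\tau\ge0$, have the following properties.
\begin{enumerate}
\item[(a)] The zeros of $r_l$ are the nonzero endpoints of $I_l$, and they are simple. Elsewhere $r_l$ is positive on $I_l$ and negative off $I_l$.
\item[(b)] For $\tau>0$ we have $r_0'<0$, $r_*'=-2\tau/K$, and $r_l'\le4/K$ on $I_l$ for $1\le l\le K$.
\item[(c)] The final velocity $w=Z'(5)$ satisfies $\ip{a_l}{w}<0$ for all $l$, and $\ip{b^\circ}{w}\ge1/8$.
\end{enumerate}
\end{lemma}

We choose small positive constants $\xi$, $\varepsilon$ and $\eta\le\varepsilon$, in this order, and then a large integer $R_1$. Module $j$ has an integer time scale $R=R_j$, a speed scale $V=V_j=(\varepsilon\eta)^{j-1}/R_1$, and a force scale $G=V/R$. It owns a block $z$ of coordinates, together with a vector $b$ in that block called its \emph{load}. Table \ref{tab} lists its parts. There $\Lambda\not\equiv0$ is a fixed smooth real function with compact support in $(1,2)$, and
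\[
m=\lceil R^{2/5}\rceil,\qquad g=Gm^{-1/2},\qquad \omega_l=\frac{1+l/R}{R},\qquad q_l=\frac{\omega_l^2}{1+\omega_l^2}.
\]

\begin{table}[ht]
\centering
\caption{The parts of a module. Each mask, oscillator and trigger is one coordinate $x$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Part&Terms of $f$&Entry of $b$\\
\midrule
launcher $z^\circ\in\mathbb R^{K+4}$&$\psi(z^\circ;Ga_l,0)$, $l\in\{0,\dots,K,*\}$&$b^\circ$\\
mask $i$, $1\le2^i\le R^{1/10}$&$\psi(x;\xi2^{-5i/2}G,0)$&$16\,\xi2^{-i/2}$\\
oscillator $l$, $1\le l\le R$&$q_lx^2/2$&$\xi^2R^{-1/2}\Lambda(1+l/R)$\\
trigger $i$, $0\le i\le m$&$\psi(x;g,0)$ and a wall&$\frac12\varepsilon^2(1+i/m)m^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Module 1 starts at $z=V_1R_1b=b$, and all other modules start at zero. The remaining data are fixed while the iteration runs, in the manner of a resisting oracle \citep{NY}.

\medskip\noindent\textbf{Walls.} When a trigger first passes from $x_{t-1}>0$ to $x_t\le0$, at speed $\nu=x_{t-1}-x_t$, we add the \emph{wall} $\psi(x;-\nu,|x_t|)$ and say that the trigger \emph{fires} at step $t$.

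\medskip\noindent\textbf{Links.} We let $R_{j+1}$ be the time just after the last trigger of module $j$ fires, and say that module $j$ is then \emph{released}. If $j<N$, we now create module $j+1$, whose quantities carry primes. We replace ramp $K$ of launcher $j$ by the \emph{link}
\[
\psi\bigl((z^\circ,z');\,G(a_K,\,-2K\eta\chi^{-1/2}b'),\,0\bigr).
\]
The number $\chi\in[0.99,1.01]$ is determined by the past trajectory and is defined in the Appendix.

\medskip
These additions will be off at all earlier search points, so they do not alter the past. Every coordinate occurs in at most $K+3$ ramps and $q_l\le4/R_1^2$, so $f$ is admissible.

A module passes through three periods. During \emph{loading}, the previous link pushes it to about $VRb$. During \emph{waiting}, its triggers stop the iteration about every $R^{4/5}$ steps. During \emph{flight}, its launcher loads the next module. The objective keeps falling in flight because the oscillators lose their common phase and then give up their energy steadily to friction. The masks cover the fluctuations that occur before the phase is lost.

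\section{Discussion}

The safeguard in \eqref{alg} changes the dimension-free rate from $t^{-2}$ to a negative power of $\log t$, even for nuclear norm penalized least squares. The estimator of \citet{ZL} is unaffected, and so is the convergence of the objective values. For convex problems the rate $t^{-2}$ is recovered at no extra cost in decompositions by adding $(\alpha_{t-1}/\alpha_t)(\widetilde B^{(t-1)}-B^{(t)})$ to the search point. This gives exactly the method of \citet{BTb}.

Two questions remain. One is the exact power of the logarithm, for which our bounds are far apart. The other is how large the matrices must be before the slow behavior can appear.

\appendix
\section*{Appendix}

We use the relations $\alpha_t^2-\alpha_t=\alpha_{t-1}^2$ and $(t+1)/2\le\alpha_t\le t$. They give $\alpha_t-\alpha_{t-1}=\alpha_t/(\alpha_t+\alpha_{t-1})=1/2+O(1/t)$. Hence the friction $\gamma_t=1-\beta_t\in(0,1]$ satisfies
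\begin{equation}\label{fric}
1/t\le\gamma_t\le4/(t+1),\qquad\gamma_{t+1}-\gamma_t=O(t^{-2}).
\end{equation}

\subsection*{Proof of Theorem \ref{upper}}

The case $B^{(0)}=B^*$ is trivial. Otherwise translate and rescale so that $L=1$, $B^*=0$ and $\|B^{(0)}\|\F=1$. Write $\Delta_t=h(B^{(t)})-h(0)$, $v_t=B^{(t)}-B^{(t-1)}$ and $D_t=\|B^{(t)}\|\F^2/2$. Lemma 2.3 of \citet{BTa} states that, for every $U$,
\begin{equation}\label{prox}
h(\widetilde B^{(t)})\le h(U)+\tfrac12\|S^{(t)}-U\|\F^2-\tfrac12\|\widetilde B^{(t)}-U\|\F^2.
\end{equation}
The choice $U=B^{(t)}$ shows that a step with $S^{(t)}=B^{(t)}$ is accepted, and that $\Delta_t+\|v_t\|\F^2/2$ is nonincreasing. The choice $U=0$ gives $\Delta_2+D_2\le1/2$. Since $\beta_2=0$, we also have $\Delta_3+\|v_3\|\F^2/2\le\Delta_2$. Thus $\|v_t\|\F\le1$ and $\|B^{(t)}\|\F\le t$ for $t\ge3$. The choice $U=(1-1/\alpha_t)B^{(t)}$ shows that the usual potential
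\[
\alpha_{t-1}^2\Delta_t+\tfrac12\|B^{(t)}+(\alpha_{t-1}-1)v_t\|\F^2
\]
does not increase at accepted steps. For $t\ge3$ it is at most $3t^2$.

Suppose that $3\le t<T$, $\Delta_t\le E\le1$ and $\Delta_T>E/\sqrt2$. We claim that $T<300t^2/E^2$. If $t\le k\le T$ and steps $t,\dots,k-1$ are accepted, then $E/\sqrt2<\Delta_k\le12t^2/k^2$. So either $T\le5t/\sqrt E$, and the claim holds, or $v_r=0$ at some time $r$ with $t<r\le\min(T,5t/\sqrt E)$.

In the second case $\|v_k\|\F^2\le2(E-\Delta_k)\le(2-\sqrt2)E$ for $r\le k\le T$. At an accepted step $k\in[r,T)$, inequality \eqref{prox} with $U=0$ gives the distance recursion familiar from \citet{AA},
\[
D_{k+1}-D_k\le\beta_k(D_k-D_{k-1})+\|v_k\|\F^2-\Delta_{k+1}\le\beta_k(D_k-D_{k-1})-E/10.
\]
At a rejected step the increment is zero, and $D_r=D_{r-1}$. By induction, each accepted step lowers $D_k$ by at least $E/10$. At least half of these steps are accepted, so $(T-r)E/20\le r^2/2$. This gives $T\le275t^2/E^2$ and proves the claim.

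Put $t_0=3$ and $t_{j+1}=300\cdot2^jt_j^2$. The claim gives $\Delta_{t_j}\le2^{-j/2}$, and summing the recursion gives $2^{-j}\log t_j\le\log1800<8$. For $t_j\le t<t_{j+1}$ we obtain $\Delta_t\le2^{-j/2}\le4/\sqrt{\log t}$. The case $t=2$ follows from $\Delta_2\le1/2$. \qed

\subsection*{Proof of Lemma \ref{sim}}

Let $\clip$ denote coordinatewise projection onto $[-\lambda,\lambda]$, and let $\soft(x)=x-\clip(x)$. The Huber function $H(x)=\lambda|\soft(x)|+\clip(x)^2/2$ has derivative $\clip(x)$.

Take a matrix $A$ with $A\trans A=I$ and more rows than columns, a vector $\mu$, and $P=I-AA\trans$. Let the diagonals of the diagonal matrices $X_i$ form an orthonormal basis of the range of $P$, and let $y_i=\ip{X_i}{\diag\mu}$. Then $h(\diag x)=|P(x-\mu)|^2/2+\lambda\|x\|_1$. The iterates from zero remain diagonal, and singular value thresholding acts on them as $\soft$.

Define $F(u)=\sum_iH((\mu+Au)_i)$, and associate with $\diag x$ the point $u=A\trans(x-\mu)$. If the search point is associated with $s$, the candidate has diagonal $\soft(\mu+As)$. It is therefore associated with $s-\nabla F(s)$, and its objective value is
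\[
\tfrac12|P\clip(\mu+As)|^2+\lambda\|\soft(\mu+As)\|_1=F(s)-\tfrac12|\nabla F(s)|^2.
\]
Steps from rest are accepted by \eqref{prox}. Hence \eqref{alg} is exactly \eqref{red} with $F$ in place of $f$. If $\nabla F(0)=A\trans\clip(\mu)=0$, then $x^*=\soft(\mu)$ satisfies $P(x^*-\mu)=-\clip(\mu)$. In that case $B^*=\diag x^*$ is a minimizer, $h(B^*)=F(0)$, and the zero matrix is associated with $-A\trans x^*$.

We now list the rows of $A$ and the corresponding entries of $\mu$, which we call offsets. Fix a ball $|u|<\Omega$ containing $s_1,\dots,s_T$.

For a ramp $\psi(\cdot;a,d)$, put $\hat a=a/|a|$ and $n_1=\lceil|a|^2/(4\sigma\lambda^2)\rceil$. Take $n_1$ rows $\sqrt{\sigma/n_1}\,\hat a\trans$ with offset $-\lambda-d\sqrt{\sigma/n_1}$. Take also $n_2$ rows $\vartheta\hat a\trans$ with offset $\lambda+\vartheta\Omega$, where $\vartheta=\sqrt{\sigma n_1}/n_2$. On the ball, these rows together contribute
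\[
\min\bigl\{\sigma(\ip{\hat a}{u}-d)_+,\,2\lambda\sqrt{\sigma n_1}\bigr\}\,\hat a
\]
to $\nabla F$. This vanishes at zero and tends uniformly to $\nabla\psi$. Choose $n_2$ so large that $n_2\vartheta^2\to0$. The rows then contribute $\sigma\hat a\hat a\trans+o(1)$ to $A\trans A$ and $\sigma d^2+o(1)$ to $|x^*|^2$.

For a term $q_lu_l^2/2$, take $n_3$ rows $\sqrt{q_l/n_3}\,e_l\trans$ with offset zero, where $e_l$ is the coordinate vector. For large $n_3$ they reproduce the term exactly on the ball.

Call the rows so far $A_0$, and their part of the minimizer $x_0^*$. For small $\lambda$, admissibility gives $Q=\{(I-A_0\trans A_0)/2\}^{1/2}\succeq I/2$. Write $-Q^{-1}(u_1+A_0\trans x_0^*)=x^+-x^-$ in positive and negative parts. Append two copies of $Q$, with offsets $\lambda\mathbf 1+x^+$ and $-\lambda\mathbf 1-x^-$. Their contribution to $\nabla F$ vanishes at zero and tends uniformly to zero.

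Now $A\trans A=I$, $\nabla F(0)=0$ and $-A\trans x^*=u_1$. Moreover $|u_1|\le|x^*|\le2|u_1|+3D(f)+o(1)$. On the ball, $F-F(0)\to f$ and $\nabla F\to\nabla f$ uniformly. Since there are no ties, induction on $t\le T$ shows that the two iterations make the same decisions for small $\lambda$, and that their search points converge to each other. \qed

\subsection*{Proof of Lemma \ref{launcher}}

Let $\phi=\pi/(3K)$ and $w_l=(\cos l\phi,\sin l\phi,\phi e_l,0)\in\mathbb R^2\times\mathbb R^{K+1}\times\mathbb R$ for $0\le l\le K$. Then $\ip{w_k}{w_l}=\cos((k-l)\phi)+\phi^21_{\{k=l\}}$. Let $a_*$ be one tenth of the last coordinate vector, and put
\[
a_0=-w_0,\qquad a_l=2K(w_{l-1}-w_l)\quad(1\le l\le K).
\]
These vectors are linearly independent. We may therefore choose $b^\circ$ so that every $r_l$ vanishes at the right endpoint of $I_l$.

Apart from its last coordinate, $Z'$ equals $\tau w_0$ on $I_0$, moves linearly from $w_{l-1}$ to $w_l$ on $I_l$, and is otherwise constant. Hence $r_0'<0$ for $\tau>0$, and $r_*'=-\min(\tau,5)/100$. For $1\le l\le K$, the product $\ip{a_l}{w_k}$ is positive if $k<l$ and negative if $k\ge l$. In addition,
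\[
\ip{a_l}{w_{l-1}}=-\ip{a_l}{w_l}=2K(1+\phi^2-\cos\phi)\le3K\phi^2<4/K.
\]
Thus $r_l$ increases before $I_l$, is a symmetric concave parabola on $I_l$, and decreases afterwards. This proves (a), the three statements of (b) on their respective intervals, and the first part of (c).

Finally, $w=-\sum_l|I_l|a_l$, $r_0(0)=(1+\phi^2)/2$ and $r_*(0)=1/8$. For $1\le l\le K$ we have $-r_l(0)\ge r_l(3)-r_l(0)=\frac52\ip{a_l}{w_0}$. Therefore
\[
\ip{b^\circ}{w}\ge\tfrac52\ip{w_0-w_K}{w_0}-\tfrac12(1+\phi^2)-\tfrac58=\tfrac18+2\phi^2.\qquad\qed
\]

\subsection*{Proof of Proposition \ref{slow}}

Until the conclusion, $c$, $C$ and $O(\cdot)$ denote bounds independent of $\xi,\varepsilon,\eta,j$ and $R_1$, valid once $R_1$ is large. The symbols $\asymp$, $\lesssim$ and $o(\cdot)$ may depend on $\xi,\varepsilon,\eta$, and hold uniformly in $j$ as $R_1\to\infty$. Unmarked quantities belong to module $j$, primed ones to module $j+1$, and those with a subscript minus to module $j-1$.

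We argue by induction along the trajectory. Between two firings we compute as if all steps were accepted and every link that has finished its push stayed off. These assumptions are verified in Steps 2, 4 and 6. The induction also establishes
\begin{equation}\label{growth}
R_{j+1}\asymp R_j^{6/5},\qquad\text{so that}\qquad R_{j+1}\ge R_j^{7/6}.
\end{equation}

\medskip\noindent\textbf{Preliminaries.} At an accepted step,
\[
v_{t+1}=\beta_tv_t-\nabla f(s_t),\qquad s_{t+1}-s_t=\beta_{t+1}v_{t+1}-\nabla f(s_t).
\]
Given the pattern of rejections, the displacements of $u_t$ and $s_t$ are linear in the past forces $-\nabla f(s_k)$, with nonnegative coefficients. We call them the \emph{response} to those forces. By \eqref{fric} and induction, $n$ accepted steps from rest under a unit force produce a speed in $[n/5,n]$, and hence move the iterate by an amount in $[n^2/10,n^2]$.

A coordinate acted on only by its own ramp contributes $\psi-\psi'^2/2$ to $\Phi$. This is a nondecreasing function of the coordinate, with slope at most the full force, and equal to it while the ramp is full. It therefore does not increase in a run that starts from rest.

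When a trigger fires, its new wall has argument $\beta_t\nu^2$ at $s_t$ and contributes
\begin{equation}\label{wall}
\sigma(1-\sigma)\beta_t^2\nu^2/2\ge c\nu^2
\end{equation}
to $\Phi(s_t)$. The wall is off at all earlier search points. Indeed, the trigger's search point is nonnegative during the push (Step 1), and afterwards it is at least the next iterate. If the step is rejected, the trigger rests at $x_t\in[-\nu,0]$ with both of its ramps off.

For an oscillator not acted on by a link, put $\zeta_t=\omega x_t+\mathrm i(x_t-x_{t-1})$ and $\rho=(1+\mathrm i\omega)^{-1}$. An accepted step reads
\begin{equation}\label{osc}
\zeta_{t+1}=\rho\{(1-\gamma_t/2)\zeta_t+(\gamma_t/2)\bar\zeta_t\}.
\end{equation}
The oscillator contributes $(\operatorname{Re}\zeta_{t+1})^2/2$ to $\Phi(s_t)$, where $\zeta_{t+1}$ is the candidate \eqref{osc}. The energy $|\zeta|^2$ never increases, and an accepted step divides it by at least $1+\omega^2$. Starting from rest at $x$, the force is thus at most $\omega^2|x|$. For $n\le R/2+2$ steps the position therefore keeps its sign and at least a third of its size. During these steps it moves monotonically toward zero and shrinks by a factor of at most $1-\omega^2n^2/30$. Its contribution to $\Phi$ falls by at most $C\omega^4x^2n$ per step.

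\medskip\noindent\textbf{Step 1: loading.} Let $j\ge2$. By Step 3 for module $j-1$, the previous link exerts on module $j$ a force $\pi_tb$. Here $\pi_t\ge0$ is supported on an interval $[t_0,t_1]$ of length between $cR_-$ and $CR_-$, and
\begin{equation}\label{kick}
\pi_t\ge\frac{cV}{\varepsilon R_-}\quad(t_0<t<t_1),\qquad\sum_t\pi_t=\frac V\varepsilon\{1+O(\varepsilon)\}.
\end{equation}
Let $X_t$ be the response to $\pi$, and $Y_t$ the response to a unit force applied from step $t_0+1$ on. The estimates below hold for iterates and search points alike.

Write $k=t-t_0\le2\varepsilon R$. Since $t_0\ge R$, products of the $\beta_t$ over this period are $1-O(\varepsilon)$. We have $Y_t=0$ for $k\le1$. For $k\ge2$,
\[
\frac{cVk\min(k,R_-)}{\varepsilon R_-}\le X_t\le CVR,\qquad Y_t\le2k^2.
\]
Thus $GY_t\le C\varepsilon^2X_t$. The module's own terms exert no force through step $t_0$, and afterwards a force of at most $CG+4|z|/R^2$. Induction on $t$ gives
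\begin{equation}\label{shape}
|z_t-X_tb|\le CGY_t\le C\varepsilon^2X_t.
\end{equation}
By Lemma \ref{launcher}(a), ramps $1,\dots,K$ of this module stay off. Also $\ip b{z_t}\ge0$.

The force on a trigger from its ramp is at most $g$, so its position is at least $g\{\varepsilon^2X_t/(2G)-Y_t\}$. This exceeds $g/\sigma$ for $2\le k\le c_1\varepsilon R$, where $c_1$ is a small absolute constant. All triggers are therefore full from step $t_0+2$ on. As long as trigger $i$ stays full, its position is
\begin{equation}\label{height}
g\Bigl\{\frac{\varepsilon^2}{2}\Bigl(1+\frac im\Bigr)\frac{X_t}{G}-Y_t+O(R)\Bigr\},
\end{equation}
where the error comes from the single step $t_0+1$. A trigger that approaches zero at a speed much larger than $g/\sigma$ fails to be full in at most two steps before it fires. Hence \eqref{height} remains valid up to the firing.

For $k\ge c_1\varepsilon R$ we have $X_t=Vk/\varepsilon$ and $Y_t=k^2/2$ up to factors $1+O(\varepsilon)$. Their increments are $V/\varepsilon$ and $k$ up to the same factors. Trigger 0 therefore fires at $k=\varepsilon R\{1+O(\varepsilon)\}$, with
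\begin{equation}\label{first}
\nu\asymp gR,\qquad\nu^2\asymp V^2R^{-2/5}.
\end{equation}
In this range of $k$, consecutive triggers are separated by a distance $\asymp gR^{8/5}$, so the others stay full. The firing step is rejected, by Step 6 for module $j-1$, and it occurs before time $2R$. From then on $X_t$ is a constant, which we write as $\chi VR$. This defines $\chi$, and $\chi=1+O(\varepsilon)\in[0.99,1.01]$.

For $j=1$, put $\chi=1$ and $X_t=VR$, and let $Y_t$ be the response to a unit force from step 1.

\medskip\noindent\textbf{Step 2: waiting.} Formula \eqref{height} for trigger $m$ shows that $Y_t\le C\varepsilon^2R^2$ until release. Hence \eqref{shape} persists. Ramps $0$ and $*$ of the launcher are full, and its other ramps are off.

After trigger $i-1$ has fired, \eqref{height} places trigger $i$ at height $g\{\varepsilon^2\chi R^2/(2m)+O(R)\}\asymp gR^{8/5}$. It fires after a run of $n\asymp R^{4/5}$ steps, with
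\[
\nu^2\asymp g^2R^{8/5}\asymp V^2R^{-4/5}.
\]

During this run the launcher lowers $\Phi$ by at least $cG^2$ per step. The masks and triggers do not raise it. Neither do the oscillators of modules $j$ and $j-1$, because $n=o(R_-)$ by $R_-\asymp R^{5/6}$. The only other moving coordinates are older oscillators, whose total contribution is $o(G^2)$ by \eqref{old} below. Every test before the firing is therefore passed strictly.

At the firing step, all terms other than the new wall fall by an amount
\[
\lesssim V^2n/R_-^2\asymp V^2R^{-13/15}=o(\nu^2).
\]
For $j=1$ the amount is $O(G^2n)$, which is smaller still. By \eqref{wall}, the step is strictly rejected.

Module 1 has one additional run, which ends when trigger 0 fires. Its length is $\asymp R$ and at most $3\varepsilon R$. Here \eqref{first} holds and the other terms fall by $O(V^2/R)$ per step, so the same argument applies. In all cases the $m$ short runs take $\asymp R^{6/5}$ steps in total, which proves \eqref{growth}.

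We next bound the old oscillators. The waiting period of module $i+1$ multiplies the total oscillator energy of module $i$, which is at most $CV_i^2$, by at most
\[
\exp(-c_2R_{i+1}^2/R_i^2)\le\exp(-c_3R_i^{2/5}).
\]
The constants $c_2,c_3$, and $c_4$ below, may depend on $\xi,\varepsilon,\eta$. Afterwards at least every second step divides this energy by $1+R_i^{-2}$. Distinguish the cases $t\le R_i^3$ and $t>R_i^3$, and note that $R_{i+2}=o(R_i^3)$. At every time $t\ge R_{i+2}$ the energy is then at most
\begin{equation}\label{old}
CV_i^2\exp(-c_4t^{2/15}).
\end{equation}
By \eqref{growth}, $V_1/V_j$ is at most a fixed power of $\log R_j$. The sum of \eqref{old} over $i\le j-2$ is thus $o(G^2)$ while module $j$ waits. The sum over $i\le j-1$ is $o(G^2)$ during its flight.

Finally we record the state of the oscillators at release. With the push and the rejections held fixed, a coordinate with unit load and curvature $q$ ends at a position $M(q)$ that is a polynomial in $q$. Its search points equal $X_t$ minus $q$ times the response to its own past search points. For complex $|q|\le8/R^2$ we have $|q|Y_t\le C\varepsilon^2$. These search points are therefore $O(VR)$, and
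\begin{equation}\label{poly}
|M(q)-\chi VR|\le C\varepsilon^2VR\qquad(|q|\le8/R^2).
\end{equation}

\medskip\noindent\textbf{Step 3: launch.} Let $j<N$, and count steps $n$ from the release time $R'$. Put $Z_\chi(\tau)=\chi Z(\tau/\sqrt\chi)$. For $n\le6R$, let $E_n$ be the largest distance, over $k\le n$, between $Z_\chi(k/R)$ and the launcher's $k$th search point divided by $VR$. By \eqref{shape}, $E_0=O(\varepsilon)$.

In this period module $j+1$ feels a force $O(G)$, so $|z'|\le CVR$. It changes the argument of the link by $O(\eta)GVR$. The transition zone of each launcher ramp has width $O(G^2)=o(GVR)$. The multiplier $\theta$ of ramp $l$ at step $k$ thus equals the indicator of $\ip{a_l}{Z_\chi(k/R)}>0$, unless $|\ip{a_l}{Z_\chi(k/R)}|\le C(E_k+\varepsilon)$.

The zeros in Lemma \ref{launcher}(a) are simple, so there are at most $CR(E_{n-1}+\varepsilon)$ such exceptional steps before step $n$. The total friction is $O(R/R')=o(1)$. Hence the velocity after $n$ steps differs from $VZ_\chi'(n/R)$ by at most $CV(E_{n-1}+\varepsilon)$. Summing gives $E_n\le C\varepsilon+(C/R)\sum_{k<n}E_k$. By the discrete Gronwall inequality, the scaled position and velocity errors are $O(\varepsilon)$ for $n\le6R$.

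For small $\varepsilon$, Lemma \ref{launcher} now has the following consequences.
\begin{enumerate}
\item[(i)] For $n\le R/2+2$, ramps $0$ and $*$ are full and the others are off.
\item[(ii)] The link is on for a single interval of $\sqrt\chi R\{1+O(\varepsilon)\}/(2K)$ steps. Near the endpoints its argument moves monotonically by at least $cGV$ per step, so it is full except possibly at the first and last of these steps. When full, it exerts the force $2K\eta\chi^{-1/2}Gb'$ on module $j+1$. Since $\eta V=V'/\varepsilon$, this proves \eqref{kick} for that module. The factor $\chi$ cancels, so errors do not accumulate across modules.
\item[(iii)] The sum of the launcher's ramps, including the link, does not increase for $R/2\le n\le6R$. Ramps $0$ and $*$ do not increase. At most one of ramps $1,\dots,K$ changes in any step, and only when $2.9\le n/R\le4.5$. It rises by at most $4.1GV/K$, while ramp $*$ is full and falls by at least $5.7GV/K$.
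\item[(iv)] At $n=6R$ all launcher ramps are off, and the velocity is $V\{\sqrt\chi w+O(\varepsilon)\}$.
\end{enumerate}
By Lemma \ref{launcher}(c) and $\ip{b'}{z'}\ge0$, the launcher then coasts with all its ramps off. By Step 1 for module $j+1$, the flight ends at $n=\varepsilon R'\{1+O(\varepsilon)\}$. At that time
\begin{equation}\label{margin}
\ip{a_K}{z^\circ}\le-c\varepsilon VR'.
\end{equation}

Mask $i$ is released at a height equal to its force times $\{16\cdot4^i\chi+O(\varepsilon^2)\}R^2$. It is therefore full for $n\le2^{i+1}R$, and off for $n\ge20\cdot2^iR$. The latter time is $o(R')$, so all masks are off before the flight ends. The speed of mask $i$ never exceeds $C\xi2^{-3i/2}V$. For $R/2\le n\le R^{11/10}$, choose a mask with $2^{i-1}\le n/R\le2^{i+1}$. In that step it lowers $\Phi$ by at least
\begin{equation}\label{mask}
c(\xi2^{-5i/2}G)^2n\ge c\,\xi^2\frac{V^2}{R}\Bigl(\frac Rn\Bigr)^4.
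\end{equation}

\medskip\noindent\textbf{Step 4: the previous link stays off.} We claim that $\ip bz\ge-CVR$ at all times. Before release this follows from \eqref{shape}. For $n\le6R$ we have $|z|\le CVR$. In each later step of the flight, the launcher raises $\ip bz$ by at least $cV$, because $\ip{b^\circ}{w}\ge1/8$. The masks lower it by at most $C\xi^2V$, which is less for small $\xi$. The triggers are at rest, and the oscillators remain within $CVR$ of zero forever. After the flight only the oscillators of this module move. This proves the claim.

By \eqref{margin} for module $j-1$, the argument of the previous link after its own flight is at most
\[
G_-(-c\varepsilon V_-R+C\eta VR)=G_-\varepsilon V_-R(-c+C\eta^2)<0.
\]
So that link never comes on again.

\medskip\noindent\textbf{Step 5: the oscillators in flight.} Let $R/2\le n\le3\varepsilon R'$, and index $\zeta$ and $\gamma$ by the number of steps since release. We remove the conjugate term in \eqref{osc} by a classical averaging substitution. Put $\kappa=(\omega+\mathrm i)/(4\omega)$, so that $\kappa(\rho-\bar\rho)=\rho/2$ and $|\kappa|\le R$. Set $W_n=\zeta_n+\kappa\gamma_n\bar\zeta_n$. Then \eqref{osc} and \eqref{fric} give
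\[
W_{n+1}=\rho(1-\gamma_n/2)W_n+O(R/R'^2)|\zeta_0|.
\]
Define $U_n=\rho^n(1+\kappa\gamma_0)\zeta_0\prod_{k<n}(1-\gamma_k/2)$. Summing the errors, and using $|\kappa\gamma_n|=O(R/R')=o(1)$, we obtain
\[
\zeta_n=U_n-\kappa\gamma_n\bar U_n+O(\varepsilon R/R')|\zeta_0|.
\]
We also have $\operatorname{Re}\zeta_{n-1}=\operatorname{Re}\zeta_n-\omega\operatorname{Im}\zeta_n$ and $\operatorname{Im}\kappa=1/(4\omega)$. Therefore
\[
(\operatorname{Re}\zeta_n)^2-(\operatorname{Re}\zeta_{n-1})^2\le\omega\operatorname{Im}(\zeta_n^2)
=\omega\operatorname{Im}(U_n^2)-\frac{\gamma_n}2|U_n|^2+O(\varepsilon/R')|\zeta_0|^2.
\]
Here $\gamma_n\ge1/(2R')$, and $|U_n|\ge|\zeta_0|/2$ because $n\omega^2=o(1)$. By \eqref{poly}, the sum of $|\zeta_0|^2$ over the oscillators is at least $c\xi^4V^2$. For small $\varepsilon$, the last two terms therefore sum to at most $-c\xi^4V^2/R'$.

The sum of the first terms is at most
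\[
\xi^4\frac{V^2}R\,\Bigl|\frac1R\sum_{l=1}^R\Gamma(x_l)\Bigl(1+\frac{\mathrm ix_l}R\Bigr)^{-2n}\Bigr|,\qquad
\Gamma(x)=x^3\Lambda(x)^2\Bigl(\frac{M(q)}{VR}\Bigr)^2(1+\kappa\gamma_0)^2,
\]
where $x_l=1+l/R$, and $q$ and $\kappa$ are evaluated at $\omega=x/R$. The function $\Gamma$ has compact support in $(1,2)$. By \eqref{poly} and Cauchy's estimates, its derivatives up to order four are $O(1)$. The Riemann sum thus differs from the corresponding integral by $O(n/R^2)$. Four integrations by parts bound the integral by $C(R/n)^4$. Since $n/R^3=o(1/R')$, the oscillators change $\Phi$ in one step by at most
\begin{equation}\label{bath}
-c\,\xi^4\frac{V^2}{R'}+C\xi^4\frac{V^2}{R}\Bigl(\frac Rn\Bigr)^4.
\end{equation}

\medskip\noindent\textbf{Step 6: the flight is not interrupted.} For $n\le R/2+1$ the tests are passed strictly, by (i) and the argument of Step 2. Consider a later step before the next firing.

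If $n\le R^{11/10}$, the positive term in \eqref{bath} is outweighed by \eqref{mask} for small $\xi$. If $n>R^{11/10}$, it is $O(V^2R^{-7/5})=o(V^2/R')$. The other masks and the sum of the launcher's ramps do not increase. The term $-|\nabla f|^2/2$ in the coordinates of the launcher and of module $j+1$ is $O(G^2)=o(V^2/R')$. The older oscillators contribute $o(G^2)$.

The own terms of module $j+1$ have gradient $O(G')$, and that module moves at speed $O(V'/\varepsilon)$. They rise by at most $CG'V'/\varepsilon=C\varepsilon\eta^2V^2/R'$. Altogether $\Phi$ changes by at most
\[
\{-c\xi^4+C\varepsilon\eta^2+o(1)\}V^2/R',
\]
which is negative for small $\eta$. Every such step is thus accepted strictly.

When trigger 0 of module $j+1$ fires, the terms other than its wall change by $O(V^2/R)\lesssim V'^2R'^{-5/6}$. By \eqref{wall} and \eqref{first}, the wall adds an amount $\asymp V'^2R'^{-2/5}$. The step is strictly rejected, and the induction is complete.

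\medskip\noindent\textbf{Conclusion.} Fix $\xi,\varepsilon,\eta$ and $R_1$, none of which depends on $N$. Let $T=R_{N+1}-2$, the last accepted step before module $N$ is released. No tie has occurred, and \eqref{growth} gives $T\ge\exp\{(7/6)^N\}$. By \eqref{shape}, ramp $*$ of module $N$ has value at least $cV_N^2$ at $s_T$. Hence
\[
\Phi(s_T)\ge\tfrac34f(s_T)\ge cR_1^{-2}(\varepsilon\eta)^{2(N-1)}.
\]
Only walls have nonzero offsets, and each satisfies $d\le\nu$. The squared offsets in module $j$ sum to an amount $\lesssim V^2R^{-2/5}+mV^2R^{-4/5}=o(V^2)$. Thus $D(f)\le C$. Since also $0<|u_1|\le C$, the proposition holds with $\varrho=(\varepsilon\eta)^2$. \qed

\end{document}
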